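# Connectivity-Agnostic Classical Evaluation of Global Costs in Variational Quantum Algorithms Using Filtered Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

A Variational Quantum Algorithm (VQA) acting on an unknown state normally needs fresh copies for every evaluation of its cost. Shallow shadows avoid this for global costs such as fidelity, but their classical post-processing relies on tensor contractions that become exponentially expensive already on a two-dimensional grid. We remove this geometric restriction for all ansatzes of constant depth. Two rounds of single-copy measurements on an arbitrary $n$-qubit state produce one classical record. From it, a classical algorithm estimates the fidelity with every depth-$d$ circuit state, of any connectivity, to error $\epsilon$. It also evaluates every cost given by a diagonal observable of bounded Frobenius norm. The number of copies, the preprocessing time and the evaluation time are all $(n/\epsilon)^{O_d(\log(1/\epsilon))}$. As an application, we give an improper agnostic learner for constant-depth circuit states on lattices of any fixed dimension. It comes within $\epsilon$ of the optimal fidelity, in polynomial time for fixed $\epsilon$.

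## 1 Introduction

Variational algorithms are among the most studied uses of near-term quantum devices. A classical optimizer adjusts a circuit $U$, and the device reports the cost $\mathrm{tr}(OU\rho U^\dagger)$. When $\rho$ comes from an experiment, it would be far preferable to measure it in advance and then train any number of ansatzes on a classical computer.

For local observables and small light cones, classical shadows make this possible (Basheer et al. 2023a). Global observables are harder. Basheer et al. (2023b) treat them with Ansatz Independent Shadow Optimization (AISO). The classical cost of AISO is polynomial provided that, with the qubits on a line, only $O(\log n)$ gates touch or cross each wire. A depth-four circuit using every edge of a square grid violates this condition in every ordering.

The obstacle is computational, and better variance bounds do not remove it. A shadow estimator of fidelity requires exponentially small overlaps between stabilizer states and the ansatz state. Exact computation of such overlaps is #P-hard in the worst case even at constant depth (Terhal and DiVincenzo 2004). This leaves open whether *any* efficiently obtainable record of $\rho$ permits efficient classical evaluation for general shallow ansatzes.

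We show that one does for every constant depth. We call the record a *filtered shadow* and the resulting method *Filtered Shadow Optimization* (FSO). Its properties are as follows.

1. *Any connectivity.* The circuit and its interaction graph may be chosen after all measurements have ended.
2. *Any input.* The state may be mixed, highly entangled and far from every ansatz state.
3. *One record for all circuits.* The guarantee is simultaneous, so it covers optimizers whose queries depend on the data.
4. *Agnostic state preparation.* On a lattice of any fixed dimension, the method yields a preparable state that fits $\rho$ almost as well as the best depth-$d$ circuit state.

The main idea is that $\rho$ need not be described everywhere. We locate all the shallow states that overlap it by means of a list of local Hamiltonians, without finding any of their circuits. Near each of these Hamiltonians, the global observable can be replaced by a low-weight operator times a fixed filter.

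Sections 2 and 3 cover earlier work and background. Section 4 presents FSO, Section 5 gives its applications, and Section 6 comments on trainability. All proofs are in the Technical Appendix.

## 2 Related Works

Classical shadows are due to Huang, Kueng and Preskill (2020), and AISO uses the shallow version of Bertoni et al. (2022). Schuster, Haferkamp and Huang (2024) and Cho, Oh and Kim (2026) obtained guarantees for arbitrary inputs at logarithmic measurement depth. These results control the number of copies but leave the overlap computation in place. Cerezo et al. (2023) discuss the general model of classical simulation after a phase of quantum data acquisition.

For the known input $|0^n\rangle$, output probabilities of shallow circuits can be estimated classically. Bravyi, Gosset and Movassagh (2021) treated two dimensions. For arbitrary connectivity, Bravyi, Gosset and Liu (2023) achieved time $n^{O(\log n)}$ at inverse-polynomial error, and Coudron et al. (2026) achieved polynomial time. Those algorithms use the limited dependence among the output bits, which fails for general $\rho$. At inverse-polynomial error, we recover the bound $n^{O(\log n)}$ for an arbitrary unknown input.

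States promised to come from shallow lattice circuits can be learned efficiently (Huang et al. 2024; Landau and Liu 2024; Kim, Kim and Ranard 2024). Agnostic tomography drops the promise (Grewal et al. 2024). Algorithms are known for stabilizer states (Chen et al. 2024), product and matrix product states (Bakshi et al. 2024; Bao, Helsen and Nguyen 2026), and tree-like tensor networks (Cedillo Vayson de Pradenne and Cotler 2026; Caro, McHugh and Strelchuk 2026). To our knowledge, no polynomial-time algorithm with additive fidelity error was known for two-dimensional constant-depth circuit states.

We borrow several techniques. Robust statistics was applied to agnostic tomography by Arulandu et al. (2025, 2026). Our first round uses the sum-of-squares approach to list decoding of Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020), with moment certificates in the style of Kothari, Steinhardt and Steurer (2018). The filter analysis uses exponential conjugation (Combes and Thomas 1973) and a truncated Taylor series after a conformal map (cf. Barvinok 2016). The reset circuit in Theorem 4 comes from the covering constructions of Landau and Liu and of Kim, Kim and Ranard. The new steps are the list decoding of parent Hamiltonians with unknown geometry, the factorization in Theorem 2, and the use of a reset circuit whose total error need not be small.

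## 3 Background

Throughout, $n\ge2$, the depth $d\geq1$ is fixed, and $\epsilon,\delta\in(0,1/2]$. Constants in $O(\cdot)$ may depend on $d$. We write $\mathsf T$ for any quantity bounded by
$$(n/\epsilon)^{O(\log(1/\epsilon))}\,\mathrm{polylog}(1/\delta).$$
The norm $\|\cdot\|$ of an operator is its operator norm, and $\langle A\rangle_\sigma=\mathrm{tr}(A\sigma)$.

### Shallow Circuits

A depth-$d$ circuit has $d$ layers of disjoint one- and two-qubit gates. Any two qubits may interact. Put $\ell=2^d$ and $b=\ell^2$. For such a circuit $V$, define
$$|\psi_V\rangle=V|0^n\rangle,\qquad h_i^V=V|1\rangle\langle1|_iV^\dagger,\qquad H_V=\sum_{i=1}^n h_i^V .$$
The *parent Hamiltonian* $H_V$ has spectrum $\{0,\dots,n\}$, and its ground projector is $\psi_V=|\psi_V\rangle\langle\psi_V|$.

Let $F_V(i)$ be the forward light cone of input $i$. It contains $i$ and has size at most $\ell$. Each qubit lies in at most $\ell$ such cones. For a set $S$ of qubits, let
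$$B_V(S)=\{j:F_V(j)\cap S\ne\emptyset\},\qquad \Pi_V(S)=\prod_{j\in B_V(S)}(1-h_j^V).$$
If $A$ is supported on $S$, then $V^\dagger AV$ is supported on $B_V(S)$. This gives three facts.

- **(F1)** $\Pi_V(S)A\,\Pi_V(S)=\langle A\rangle_{\psi_V}\Pi_V(S)$.
- **(F2)** $A$ connects eigenspaces of $H_V$ only if their eigenvalues differ by at most $\ell|S|$.
- **(F3)** If $B_V(S)\cap B_V(S')=\emptyset$, the marginal of $\psi_V$ on $S\cup S'$ is a product across $S$ and $S'$.

Fix an $\epsilon/(20nd)$-net of the one- and two-qubit gates that is closed under multiplication by Paulis. It can be chosen with $\mathrm{poly}(n/\epsilon)$ elements having rational real and imaginary parts, using Cayley transforms. Circuits over this net are called *discretized*. Rounding the gates of a circuit to the net changes each output probability by at most $\epsilon/10$.

### Classical Shadows

A *random Pauli measurement* measures each qubit in an independent uniform Pauli basis. Its outcome $z\in[6]^n$ lists the observed eigenstates. We denote its distribution on $\rho$ by $\mu_\rho$, and on $\psi_V$ by $\mu_V$. The snapshot
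$$\hat\sigma(z)=\bigotimes_i\big(3|z_i\rangle\langle z_i|-1\big)$$
is an unbiased estimator of the state. If $Y$ acts on $k$ qubits, then $\mathrm{tr}(Y\hat\sigma(z))$ depends only on their outcomes and has magnitude at most $3^k\|Y\|$.

### Variational Quantum Algorithms

An ansatz circuit $U$ followed by a standard basis measurement has output distribution
$$\pi_U(x)=\langle x|U\rho U^\dagger|x\rangle .$$
For a diagonal observable $O$, the cost is $\sum_xO_{xx}\pi_U(x)$. Each $\pi_U(x)$ is the fidelity $\langle\psi_V\rangle_\rho$ for the depth-$d$ circuit $V=U^\dagger X^x$, where the bit flips $X^x$ are absorbed into the first layer.

## 4 Filtered Shadow Optimization

### Method

A *center* is a Hamiltonian $K=n\,\mathbb E[h]$, where $h$ is a random projector on at most $\ell$ qubits with an explicitly listed distribution, such that every depth-$d$ circuit $V$ satisfies
$$K\le 2\langle K\rangle_{\psi_V}+2bH_V,\qquad H_V\le 4b\langle K\rangle_{\psi_V}+2bK. \tag{1}$$
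Thus a center is comparable to the parent Hamiltonian of every shallow state on which it has low energy. Its terms need not commute, and it need not come from a circuit.

**Theorem 1.** *There is an explicit $E=O(\log(1/\epsilon))$, $E\geq1$, with the following property. From $\mathsf T$ random Pauli measurements of any state $\rho$, a classical algorithm computes a list of centers in time $\mathsf T$, such that:*

1. *With probability at least $1-\delta$, every discretized $V$ with $\langle\psi_V\rangle_\rho\ge\epsilon/2$ satisfies $\langle K\rangle_{\psi_V}\le E$ for some listed $K$.*
2. *Given a listed $K$ and a discretized $V$, one can compute in time $\mathsf T$ a string within Hamming distance $4bE$ of every $x$ satisfying $\langle x|V^\dagger KV|x\rangle\le E$.*

The radius $E$ does not depend on $n$. It is too large to determine a state, but the next theorem shows that it is small enough to evaluate fidelities.

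**Theorem 2.** *For $E\geq1$ there are integers $J,L=O(E+\log(1/\epsilon))$ and an explicit polynomial $p_L$ of degree at most $L$ such that the following holds. If $K$ is a center and $V$ is a depth-$d$ circuit with $\langle K\rangle_{\psi_V}\le E$, then*
$$\big\|Q\,e^{-K}-\psi_V\big\|\le\frac{\epsilon}{10},\qquad\text{where }\ Q=p_L(H_V)\sum_{j=0}^J\frac{K^j}{j!}. \tag{2}$$

The operator $Q$ is a combination $\sum_PQ_PP$ of Pauli strings of weight at most $\ell(J+L)$. The filter $e^{-K}$ does not depend on $V$. This leads to the protocol.

1. Make random Pauli measurements and compute the centers.
2. On fresh copies, estimate $\mathrm{tr}(\rho Pe^{-K})$ for every listed $K$ and every Pauli string $P$ of weight at most $\ell(J+L)$. This table and the output of step 1 form the filtered shadow.
3. To evaluate $\langle\psi_V\rangle_\rho$, discretize $V$ and look for a center with $\langle K\rangle_{\psi_V}\le E$. If there is none, return $0$. Otherwise, expand $Q$ and use the table to evaluate $\mathrm{Re}\sum_PQ_P\,\mathrm{tr}(\rho Pe^{-K})$.

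Step 2 needs no postselection. Draw a Poisson number of independent copies of the random projector $h$, with mean number $n/2$. Let $\mathsf R$ be the product of the corresponding reflections $1-2h$. Then
$$\mathbb E\,\mathsf R=e^{-n/2}\sum_{j\ge0}\frac{(n/2)^j}{j!}\Big(1-\frac{2K}{n}\Big)^j=e^{-K}. \tag{3}$$
Hadamard tests of the unitary $P\mathsf R$ therefore give bounded unbiased estimates of the real and imaginary parts of each table entry. A test uses one copy, one ancilla and $O(n)$ gates in expectation.

### Sample Complexity and Classical Cost

**Theorem 3 (main result).** *For any $n$-qubit state $\rho$, FSO uses $\mathsf T$ copies, two rounds of single-copy measurements and time $\mathsf T$ to produce a classical record. With probability at least $1-\delta$, the following holds simultaneously for all depth-$d$ circuits $U$.*

*Given the record and $U$, a deterministic classical algorithm outputs in time $\mathsf T$ a vector $\hat\pi_U$ with at most $4/\epsilon^2$ nonzero entries such that*
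$$\|\hat\pi_U-\pi_U\|_2\le\epsilon .$$
*In particular, every diagonal observable $O$ satisfies*
$$\Big|\sum_xO_{xx}\hat\pi_U(x)-\mathrm{tr}(OU\rho U^\dagger)\Big|\le\epsilon\|O\|_F .$$

All resources are polynomial in $n$ for fixed $\epsilon$, and quasipolynomial for inverse-polynomial $\epsilon$. The constant in the exponent given by our proof is $2^{O(8^d)}$, so the result is asymptotic and we make no claim of practicality. AISO remains preferable for one-dimensional ansatzes, where it also allows logarithmic depth.

## 5 Applications

### Variational Quantum State Preparation

Taking $O=|0^n\rangle\langle0^n|$, Theorem 3 gives the entire fidelity landscape of all depth-$d$ ansatzes. For fixed $\epsilon$, finding a nearly optimal circuit becomes a classical NP search problem.

On lattices, this search can be avoided if the output may lie outside the ansatz. Let the qubits occupy a box in $\mathbb Z^g$ for a fixed $g$, on which constants may now depend. Let $\mathrm{OPT}$ be the maximum of $\langle\psi_V\rangle_\rho$ over depth-$d$ nearest-neighbor circuits.

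**Theorem 4.** *Given copies of any state $\rho$, an algorithm using $\mathsf T$ copies and time $\mathsf T$ outputs the classical description of a circuit of size $\mathsf T$. The circuit uses ancillas and measurements, but no copies of $\rho$. With probability at least $1-\delta$, it prepares a possibly mixed state $\tau$ satisfying*
$$\mathrm{tr}(\rho\tau)\ge\mathrm{OPT}-\epsilon .$$

The squared Uhlmann fidelity is at least $\mathrm{tr}(\rho\tau)$, so it obeys the same bound. No lower bound on $\mathrm{OPT}$ is assumed.

### Variational Quantum Circuit Synthesis

Let $\rho$ be the Choi state of an unknown channel. The Choi state of a depth-$d$ unitary has depth at most $d+1$ on $2n$ qubits. Theorem 3 therefore evaluates the entanglement fidelity of the channel with every depth-$d$ unitary. For a unitary channel, this is one minus the Hilbert–Schmidt cost used in AISO.

## 6 Dealing With Barren Plateaus

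Global costs can have exponentially small gradients even at constant depth (Cerezo et al. 2021), and an additive approximation does not change this. However, Theorem 1 places every discretized circuit of appreciable fidelity in a low sublevel set of one of the *local* costs $V\mapsto\langle K\rangle_{\psi_V}$. These costs can be computed classically and are natural candidates for initializing an optimizer. We do not prove that gradient descent on them succeeds. Theorem 4 needs no such assumption, since its optimization steps are convex programs and eigenvalue problems.

## 7 Conclusion and Future Direction

At constant depth and accuracy, polynomially many measurements of an arbitrary input make global fidelity costs classically computable in polynomial time, whatever the connectivity of the ansatz. On lattices, the same ideas solve improper agnostic state preparation.

Three questions remain. Can the cost be made polynomial in both $n$ and $1/\epsilon$? Can the exponent be made polynomial in the light cone size, which would cover logarithmic-depth lattice circuits in quasipolynomial time? Does Theorem 4 extend to arbitrary connectivity?

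## Technical Appendix

### A. Proof of Theorem 1

Set $\alpha=\epsilon/8$. Let $t$ be the least multiple of $4$ with $2^t\ge2/\alpha^2$, and put
$$\eta=n^{-t},\qquad B=3^{\ell^3},\qquad \Delta=\ell^8,\qquad \Lambda=4B\Delta,\qquad E=64\Lambda^2t .$$

**Circuits as strings.** We encode a discretized circuit $W$ by one letter for each qubit and layer. A letter names a partner qubit, a one-qubit gate and a two-qubit gate. Two distinct qubits that name each other receive the two-qubit gate named by the one with smaller index. Every other qubit receives its own one-qubit gate. The alphabet $\Sigma$ has size $\mathrm{poly}(n/\epsilon)$, and every string in $\Sigma^{nd}$ is a valid circuit.

A function of $W$ is *$k$-query* if its value is determined by reading at most $k$ letters, chosen adaptively. It has *degree at most $k$* if it is a linear combination of functions that each depend on at most $k$ fixed letters. A $k$-query function has degree at most $k$. A nonnegative $k$-query function is the square of another $k$-query function. The forward or backward light cone of a qubit, together with its gates, can be found with $O(1)$ queries by following partners.

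Fix $q=ct$, where $c$ is a constant large enough to cover each $O(t)$ bound on queries or degrees below. Write $f\preceq f'$ if $f'-f$ is a sum of $q$-query functions with nonnegative values, or positive semidefinite values in the operator case.

Define
$$\xi_i(W,V)=\langle h_i^W\rangle_{\psi_V}\in[0,1],\qquad D(W,V)=\sum_i\xi_i(W,V)=\langle H_W\rangle_{\psi_V}.$$

**Lemma 1.** *For every fixed depth-$d$ circuit $V$, as functions of $W$,*
$$H_W\preceq2D(W,V)+2bH_V,\qquad D(V,W)\preceq2bD(W,V),\qquad H_V\preceq4bD(W,V)+2bH_W .$$

*Proof.* Join input $i$ of $W$ to input $j$ of $V$, written $i\sim j$, if $F_W(i)\cap F_V(j)\neq\emptyset$. This bipartite graph has maximum degree at most $b$, and each neighborhood can be found with $O(1)$ queries.

For any projector $\Pi$ and any $h\ge0$, we have $h\le2\Pi h\Pi+2(1-\Pi)h(1-\Pi)$. Take $h=h_i^W$ and $\Pi=\Pi_V(F_W(i))$. By (F1) and $1-\Pi\le\sum_{j\sim i}h_j^V$,
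$$h_i^W\le2\xi_i(W,V)+2\sum_{j\sim i}h_j^V .$$
Both sides are $O(1)$-query. Sum over $i$ and add the positive $O(1)$-query terms $2(b-\deg j)h_j^V$ to the right side. This gives the first claim. Exchanging the roles of the circuits gives, in the same way,
$$H_V\preceq2D(V,W)+2bH_W. \tag{4}$$

Now take $\Pi=\Pi_W(F_V(j))$, and let $r=\|(1-\Pi)|\psi_V\rangle\|^2\le\sum_{i\sim j}\xi_i(W,V)$. Since $h_j^V|\psi_V\rangle=0$, (F1) gives
$$\xi_j(V,W)(1-r)=\big\|h_j^V\Pi|\psi_V\rangle\big\|^2=\big\|h_j^V(1-\Pi)|\psi_V\rangle\big\|^2\le r .$$
Hence $\xi_j(V,W)\le2r\le2\sum_{i\sim j}\xi_i(W,V)$. Summing as before gives the second claim. The third follows from the second and (4). ∎

Next we construct a statistic that separates two shallow states. Let $\nu_W=\mu_W+\eta\cdot\mathrm{unif}$, where $\mathrm{unif}$ is the uniform probability measure on $[6]^n$.

**Lemma 2.** *Fix $V$, and write $D=D(W,V)$, $u=D/t$ and $G=\sum_{k=0}^{t/2}u^k$. There is a real function $y(W,z)$, of degree $O(1)$ in $W$ and at most $\ell^3$ in $z$, such that*
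$$\int y^t\,d\nu_W\preceq(\Lambda t)^tG,\qquad \int(y-D)^t\,d\nu_V\preceq(\Lambda t)^tG .$$

*Proof.* Write $\xi_i=\xi_i(W,V)$ and $\Pi_i=\Pi_V(F_W(i))$, and set
$$Y_i=\tfrac12\big(\Pi_ih_i^W+h_i^W\Pi_i\big),\qquad y_i=\mathrm{tr}(Y_i\hat\sigma(z)),\qquad y=\sum_iy_i .$$
By (F1), $\|h_i^W\Pi_i\|^2=\xi_i$. Therefore
$$|y_i|\le B\sqrt{\xi_i},\qquad \mathbb E_{\mu_W}y_i=0,\qquad \mathbb E_{\mu_V}y_i=\xi_i .$$
The operator $Y_i$ is supported on $S_i=\bigcup_{j\sim i}F_V(j)$. Each $S_i$ has at most $\ell^3$ qubits, and each qubit lies in at most $\ell^3$ of these sets.

Let $T$ stand for either $W$ or $V$, and put $\bar y_i=y_i-\mathbb E_{\mu_T}y_i$, so that $|\bar y_i|\le2B\sqrt{\xi_i}$. Write $i\approx i'$ if $B_T(S_i)\cap B_T(S_{i'})\ne\emptyset$. Each $i$ has at most $\Delta$ neighbors, itself included, and they can be found with $O(1)$ queries.

Expand $\mathbb E_{\mu_T}(\sum_i\bar y_i)^t$ over tuples $(i_1,\dots,i_t)$. A tuple defines a graph on $[t]$ in which distinct positions $a,a'$ are adjacent when $i_a\approx i_{a'}$. By (F3), its term vanishes if this graph has an isolated vertex. Otherwise, a minimal edge cover of the graph is a spanning forest of stars, each with at least one leaf. Thus
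$$\mathbb E_{\mu_T}\prod_a\bar y_{i_a}\le(2B)^t\sum_{\mathcal S}\mathbf 1[\text{the graph contains }\mathcal S]\prod_a\sqrt{\xi_{i_a}},$$
where $\mathcal S$ ranges over such forests on $[t]$. Both sides are $O(t)$-query, so the inequality holds with $\preceq$.

After summing over tuples, a star with $s$ leaves contributes the factor
$$\sum_i\sqrt{\xi_i}\Big(\sum_{i'\approx i}\sqrt{\xi_{i'}}\Big)^s\preceq\Delta^{s-1}\sum_i\sum_{i'\approx i}\frac{\xi_i+\xi_{i'}}2\preceq\Delta^sD .$$
All three expressions and their differences are sums of nonnegative $O(1)$-query functions. We may therefore multiply up to $t$ of these inequalities, by telescoping. There are at most $\binom tkk^{t-k}\le2^tt^{t-k}$ forests with $k$ stars, and $1\le k\le t/2$. It follows that
$$\mathbb E_{\mu_T}\Big(\sum_i\bar y_i\Big)^t\preceq(4B\Delta)^t\sum_{k=1}^{t/2}t^{t-k}D^k=(\Lambda t)^t(G-1).$$
Finally, bounding each tuple separately gives
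$$\eta\,\mathbb E_{\rm unif}\Big(\sum_i\bar y_i\Big)^t\preceq\eta(2Bn)^t\le(\Lambda t)^t .$$
Adding the two bounds proves the lemma. ∎

Let $\mathcal F$ be the space of real functions on $[6]^n$ of degree at most $\ell^3t/2$. Its dimension is $M=n^{O(t)}$. Choose a product basis $v_1,\dots,v_M$ that is orthonormal under $\mathrm{unif}$. Since $\mathcal F$ is invariant under translations of $\mathbb Z_6^n$, we have $\sum_\beta v_\beta(z)^2=M$ for every $z$.

Let $z_1,\dots,z_m$ be the measurement outcomes. Call $I\subseteq[m]$ a *witness* for $V$ if $|I|\ge\alpha m$ and
$$\frac1m\sum_{s\in I}f(z_s)^2\le\int f^2\,d\nu_V\qquad\text{for all }f\in\mathcal F. \tag{5}$$

**Lemma 3.** *For a suitable $m\le\mathsf T$ with $m\ge4M/\eta$, with probability at least $1-\delta$, every discretized $V$ with $\langle\psi_V\rangle_\rho\ge\epsilon/2$ has a witness.*

*Proof.* The trace distance between $\rho$ and $\psi_V$ is at most $\sqrt{1-4\alpha}\le1-2\alpha$. Hence $\sum_z\min(\mu_\rho(z),\mu_V(z))\ge2\alpha$.

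Put each $s$ in $I$ independently with probability $\min(1,\mu_V(z_s)/\mu_\rho(z_s))$. By Hoeffding's inequality, $|I|\ge\alpha m$ except with probability $e^{-2\alpha^2m}$.

Write $v=(v_1,\dots,v_M)^\top$. The expectation of $\frac1m\sum_{s\in I}v(z_s)v(z_s)^\top$ is at most $\int vv^\top d\mu_V$ in the semidefinite order. Except with probability $2M^2e^{-m\eta^2/(2M^4)}$, every entry is within $\eta/M$ of its expectation. The deviation then has norm at most $\eta$, which gives (5). A union bound over the $|\Sigma|^{nd}$ circuits completes the proof. ∎

**The convex program.** Introduce variables $w\in\{0,1\}^m$. A function has bidegree $(k,k')$ if it has degree at most $k$ in $W$ and at most $k'$ in $w$. We search for a linear functional $\tilde{\mathbb E}$ on the real functions of bidegree $(4q,4)$, subject to two conditions.

- **(S1)** $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[\phi^2]\ge0$ for every $\phi$ of bidegree $(2q,2)$.
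- **(S2)** For every $f=\sum_\beta\phi_\beta(W,w)v_\beta(z)$ with all $\phi_\beta$ of bidegree $(q,1)$,
$$\tilde{\mathbb E}\Big[\frac1m\sum_{s=1}^mw_sf(z_s)^2\Big]\le\tilde{\mathbb E}\Big[\int f^2\,d\nu_W\Big].$$

We minimize $\|\bar w-\alpha\mathbf 1\|_2^2$, where $\bar w_s=\tilde{\mathbb E}[w_s]$.

Condition (S2) is well defined because $\int v_\beta v_{\beta'}d\nu_W$ is $O(t)$-query. Both conditions are semidefinite constraints of size $(nd|\Sigma|)^{O(q)}\mathrm{poly}(m,M)\le\mathsf T$. They have rational coefficients when written in rational bases.

The feasible set is bounded, since (S1) and Cauchy–Schwarz bound the value on each indicator monomial by $1$. It also has an explicit strictly feasible point: take $W$ uniform, and $w$ independent and uniform among the strings of weight at most $2$. Indeed, a nonzero function of degree at most $2$ in $w$ cannot vanish on all these strings, and on them
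$$\frac1m\sum_sw_sf(z_s)^2\le\frac{2M}m\,\mathbb E_{\rm unif}f^2\le\frac\eta2\,\mathbb E_{\rm unif}f^2 .$$
The ellipsoid method for a bounded convex body with a known interior ball (Grötschel, Lovász and Schrijver 1988) therefore finds, in time $\mathsf T$, an exactly feasible point with objective within $\alpha^4/16$ of the minimum.

For each $s$ with $\bar w_s>0$, define
$$\tilde{\mathbb E}_s[\phi]=\frac{\tilde{\mathbb E}[w_s\phi(W)]}{\bar w_s},\qquad K_s=\tilde{\mathbb E}_s[H_W].$$
The $K_s$ form the list, and we store the functionals $\tilde{\mathbb E}_s$ with them.

**Each $K_s$ is a center.** Since $w_s=w_s^2$, the functional $\tilde{\mathbb E}_s$ is nonnegative on squares of functions of degree at most $2q$. In particular, it assigns a probability distribution to the leaves of any $q$-query decision tree, and it preserves $\preceq$. Applying this to the tree that determines $h_i^W$ expresses $K_s/n$ as an explicit mixture of projectors on at most $\ell$ qubits. Moreover,
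$$\tilde{\mathbb E}_s[D(W,V)]=\langle K_s\rangle_{\psi_V},$$
so Lemma 1 gives (1).

**Proof of part 1.** Let $V$ have a witness $I$, and put $a=\frac1m\sum_{s\in I}w_s$. Evaluation at the point $(V,\mathbf 1_I)$ is a feasible functional. First-order optimality of the exact minimizer $\bar w^*$ gives $\langle\bar w^*-\alpha\mathbf 1,\mathbf 1_I-\bar w^*\rangle\ge0$. Hence
$$\sum_{s\in I}\bar w^*_s\ge\alpha|I|+\sum_s\bar w_s^*(\bar w_s^*-\alpha)\ge\tfrac34\alpha^2m .$$
Strong convexity gives $\|\bar w-\bar w^*\|_2\le\alpha^2/4$. Therefore
$$\alpha^2/2\le\tilde{\mathbb E}[a]\le1. \tag{6}$$

Use the notation of Lemma 2. The binary form $2^{t-1}(x^t+x'^t)-(x-x')^t$ is nonnegative, so it is a sum of squares. Substitute $x=y(z_s)$ and $x'=y(z_s)-D$. For each $s'\in I$, (S1) then gives
$$\tilde{\mathbb E}[w_{s'}aD^t]\le2^{t-1}\,\tilde{\mathbb E}\Big[\frac{w_{s'}}m\sum_{s=1}^mw_s\,y(z_s)^t+\frac{w_{s'}}m\sum_{s\in I}(y(z_s)-D)^t\Big].$$
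Here we enlarged the first sum from $I$ to $[m]$ and replaced $w_s$ by $1$ in the second. Both changes add squares.

Bound the first sum by (S2) with $f=w_{s'}y^{t/2}$. For the second, the difference of the two sides of (5) is a positive semidefinite quadratic form in $f$. At $f=w_{s'}(y-D)^{t/2}$ it is therefore a sum of squares of functions of bidegree $(q,1)$. By Lemma 2,
$$\tilde{\mathbb E}[w_{s'}aD^t]\le2^{t-1}\tilde{\mathbb E}\Big[w_{s'}\!\int y^td\nu_W+w_{s'}\!\int(y-D)^td\nu_V\Big]\le(2\Lambda t)^t\,\tilde{\mathbb E}[w_{s'}G].$$
Summing over $s'\in I$ gives $\tilde{\mathbb E}[a^2u^t]\le(2\Lambda)^t\,\tilde{\mathbb E}[aG]$.

Since $t/2$ is even, $t(1+u^{t/2})-G$ is a nonnegative univariate polynomial in $u$, and hence a sum of squares. Put $Z=\tilde{\mathbb E}[au^{t/2}]\ge0$. By Cauchy–Schwarz and (6),
$$Z^2\le\tilde{\mathbb E}[a^2u^t]\le t(2\Lambda)^t(1+Z).$$
It follows that $Z\le2t(2\Lambda)^t\le(4\Lambda)^t$. By (6) and averaging, some $s\in I$ with $\bar w_s>0$ satisfies
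$$\tilde{\mathbb E}_s[u^{t/2}]\le2\alpha^{-2}(4\Lambda)^t\le(8\Lambda)^t .$$
The polynomial $u^{t/2}$ minus its tangent line at $\tilde{\mathbb E}_s[u]$ is also a sum of squares, so $\tilde{\mathbb E}_s[u]\le64\Lambda^2$. This says that $\langle K_s\rangle_{\psi_V}\le E$. Lemma 3 completes part 1.

**Proof of part 2.** Compute $\gamma_j=\tilde{\mathbb E}_s[\xi_j(V,W)]\in[0,1]$. Replacing $V$ by $VX^x$ replaces $h_j^V$ by $1-h_j^V$ exactly when $x_j=1$. By Lemma 1,
$$\sum_j|x_j-\gamma_j|=\tilde{\mathbb E}_s[D(VX^x,W)]\le2b\,\langle x|V^\dagger K_sV|x\rangle\le2bE .$$
Round each $\gamma_j$ to the nearest bit. Every disagreement with $x$ contributes at least $1/2$ to the left side, so there are at most $4bE$ of them. ∎

### B. Proof of Theorem 2

Put $\theta=1/(8b^3)$ and $\kappa=1/(4b^2)$.

**Lemma 4.** *For every $L\geq1$ there is an explicit real polynomial $p_L$ of degree at most $L$ such that, for all integers $x\ge0$,*
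$$|p_L(x)-\mathbf 1[x=0]|\le\theta^{-1}e^{\theta(x-L)} .$$
*Moreover, $|p_L(x)|\le n^{O(L)}$ for $x\in\{0,\dots,n\}$.*

*Proof.* Expand
$$\Big(\frac{1-e^{\theta}\zeta}{1-e^{-\theta}\zeta}\Big)^x=\sum_{j\ge0}m_j(x)\zeta^j .$$
The fraction equals $1$ at $\zeta=0$, so the binomial theorem shows that $m_j$ is a polynomial of degree at most $j$. The fraction is analytic on the closed unit disk and has modulus $e^\theta$ on its boundary. Cauchy's estimate gives $|m_j(x)|\le e^{\theta x}$.

At $\zeta=e^{-\theta}$, the series equals $\mathbf 1[x=0]$. Take $p_L=\sum_{j\le L}e^{-\theta j}m_j$ and sum the geometric tail to get the first claim. In particular, $|p_L|\le1+1/\theta$ on $\{0,\dots,L\}$. Newton interpolation at these points gives the second claim. ∎

Write $N=H_V$ and $\psi=\psi_V$, and let $P_k$ project onto the eigenspace $N=k$. By (1) and (F2),
$$K\ge0,\qquad\frac N{2b}-2E\le K\le2E+2bN,\qquad P_kKP_{k'}=0\ \text{ if }|k-k'|>b. \tag{7}$$

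**The filter suppresses large $N$.** We claim that
$$\|e^{\theta N}e^{-K/2}\|\le e^{3E/2}. \tag{8}$$
For $0\le\lambda\le\theta$, the Hermitian part of $e^{\lambda N}Ke^{-\lambda N}$ is
$$K^{(\lambda)}=\sum_{k,k'}\cosh(\lambda(k-k'))\,P_kKP_{k'} .$$
For a vector $v$ with components $v_k=P_kv$, positivity of $K$ gives
$$2|\langle v_k,Kv_{k'}\rangle|\le\langle v_k,Kv_k\rangle+\langle v_{k'},Kv_{k'}\rangle .$$
Each $k$ is coupled to at most $2b$ other values, and $\cosh x-1\le x^2$ for $|x|\le1$. Using (7),
$$K^{(\lambda)}\ge K-2b^3\lambda^2\sum_kP_kKP_k\ge\frac N{2b}-2E-\frac{2E+2bN}{32b^3}\ge\frac N{4b}-3E .$$
Let $v(s)=e^{s\theta N}e^{-sK/2}v$ for $s\in[0,1]$. Since $2\theta\le1/(4b)$,
$$\frac{d}{ds}\|v(s)\|^2=\big\langle v(s),(2\theta N-K^{(s\theta)})v(s)\big\rangle\le3E\|v(s)\|^2 .$$
Integration proves (8).

**The target has little weight at large $K$.** By (7), $K^j|\psi\rangle$ lies in the subspace $N\le bj$. The compression of $K$ to this subspace has norm at most $2E+2b^2j\le2b^2(E+j)$. Hence $\|K^j|\psi\rangle\|\le(2b^2)^j\prod_{i=1}^j(E+i)$, and
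$$\|e^{\kappa K}|\psi\rangle\|\le\sum_{j\ge0}2^{-j}\binom{E+j}{j}=2^{E+1}. \tag{9}$$

**Combining the estimates.** Let $f(x)=e^{-x}\sum_{j\le J}x^j/j!$. For $x\ge0$, termwise comparison with the series of $e^{x/2}$ and $e^{(1+\kappa)x}$ gives
$$0\le e^{x/2}f(x)\le2^J,\qquad0\le1-f(x)\le(1+\kappa)^{-J}e^{\kappa x}.$$
We have $Qe^{-K}=p_L(N)f(K)$, and
$$p_L(N)f(K)-\psi=\big[(p_L(N)-\psi)e^{-\theta N}\big]\big[e^{\theta N}e^{-K/2}\big]\big[e^{K/2}f(K)\big]-\psi\,(1-f(K)).$$
By Lemma 4, (8) and (9), the norm of this operator is at most
$$\theta^{-1}e^{-\theta L}e^{3E/2}2^J+(1+\kappa)^{-J}2^{E+1}.$$
Choose $J$ so that the second term is at most $\epsilon/20$, and then $L$ so that the first is. Both are $O(E+\log(1/\epsilon))$. ∎

### C. Proof of Theorem 3

We first obtain error $\epsilon$ in every entry. Apply Theorem 1 with failure probability $\delta/2$, and put $k=\ell(J+L)=O(\log(1/\epsilon))$.

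There are at most $(4n)^k$ Pauli strings of weight at most $k$. By Lemma 4 and $\|K\|\le n$, we have $|Q_P|\le\|Q\|\le n^{O(k)}$. Hence $\sum_P|Q_P|\le S$ for an explicit $S=n^{O(k)}$ that is independent of $V$ and $K$. The coefficients $Q_P$ can be computed to any accuracy $1/\mathsf T$ in time $\mathsf T$, by multiplying Pauli expansions.

Using (3), estimate every table entry to error $\epsilon/(10S)$. By Hoeffding's inequality and a union bound, $\mathsf T$ copies suffice except with probability $\delta/4$. The total number of gates is at most $\mathsf T$ except with probability $\delta/4$, and we abort otherwise. None of the success events depends on a query. Assume that they all hold.

Given $U$, round $U^\dagger$ to a discretized circuit $V$. Every $VX^x$ is then discretized. For each center, enumerate the Hamming ball supplied by part 2 of Theorem 1, and keep the strings with $\langle x|V^\dagger KV|x\rangle\le E$. This takes time $\mathsf T$.

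For each kept string, evaluate step 3 of the protocol. Rounding the gates, the approximation (2) and the table errors each contribute at most $\epsilon/10$, which leaves room for numerical error. Assign $0$ to all other strings. By part 1 of Theorem 1, they have $\pi_U(x)\le\epsilon/2+\epsilon/10$. Thus every entry has error at most $\epsilon$.

Now run this procedure with accuracy $\epsilon_0=\epsilon^2/4$, and set to zero all estimates not exceeding $2\epsilon_0$. Each surviving string has $\pi_U(x)>\epsilon_0$. There are therefore at most $1/\epsilon_0$ of them, and their total squared error is at most $\epsilon_0$. All other strings have $\pi_U(x)\le3\epsilon_0$, so their total squared error is at most $3\epsilon_0$. This gives $\|\hat\pi_U-\pi_U\|_2\le\epsilon$. The bound for observables follows from Cauchy–Schwarz. ∎

### D. Proof of Theorem 4

We may assume $\mathrm{OPT}>\epsilon$. Put $\epsilon'=\epsilon/10$, and fix a discretized lattice circuit $V$ with $\langle\psi_V\rangle_\rho\ge\mathrm{OPT}-\epsilon'$. Write $N=H_V$ and $\psi=\psi_V$.

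Run the algorithm of Appendix A with failure probability $\delta/2$, treating a named partner as absent unless it is a lattice neighbor. The proof is unchanged, so some $s$ satisfies $\tilde{\mathbb E}_s[D(W,V)]\le E$. The algorithm below is run for every listed $s$, and we analyze this one.

**Step 1: a preparable state with few excitations.** We construct a state $\sigma$ such that
$$\langle N\rangle_\sigma=O(E),\qquad\langle4^N\rangle_\sigma\le e^{O(E)}. \tag{10}$$

Write $S^{+j}$ for the $j$-neighborhood of $S$ in the maximum metric. Put $a=(2g+1)d$ and $r=2(a+d)$. For $c=0,\dots,g$, let $\Omega_c\subset\mathbb Z^g$ consist of the points with no coordinate in $[cr,(c+1)r)$ modulo $(g+1)r$. Each coordinate excludes one value of $c$, so these sets cover the lattice. Each $\Omega_c$ is a union of cubes at mutual distance greater than $r$. The $a$-neighborhoods of these cubes, restricted to the box, are the *blocks* of color $c$.

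For a block $C$ and a circuit $W$, let $\mathcal R_C^W$ be the channel that applies $W^\dagger$, resets the qubits of $C$ to $|0\rangle$, and applies $W$. Gates outside the forward cone of $C$ cancel. The channel therefore acts on $C^{+d}$ and is determined by the $O(1)$ letters in $C^{+(d+1)}$.

Independently for each block, sample these letters from the distribution that $\tilde{\mathbb E}_s$ assigns to them. Complete them arbitrarily to a circuit $W_C$. Let $\mathcal R$ apply all the channels $\mathcal R_C^{W_C}$, one color at a time. Let $\sigma$ be the average of $\mathcal R(|0^n\rangle\langle0^n|)$.

For every choice of the $W_C$, the output of $\mathcal R$ is independent of its input. Indeed, the channels of color $c$ have disjoint supports. Together they reset $\Omega_c^{+a}$, conjugated by a single depth-$d$ lattice circuit. Their adjoint sends an operator supported on $S$ to one supported on $(S^{+d}\setminus\Omega_c^{+a})^{+d}$, which is at distance greater than $a-d=2gd$ from $\Omega_c$. Each of the at most $g$ remaining colors enlarges the support by at most $2d$. The final support thus misses every $\Omega_c$ and is empty.

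We may consequently analyze $\mathcal R$ on the input $\psi$. Put $\xi_C=\sum_{i\in C}\xi_i(W_C,V)$. Dilate the reset by swapping $C$ with fresh zeros. The resulting isometry $T_C$ merely appends zeros to any vector in the range of $\prod_{i\in C}(1-h_i^{W_C})$. Hence
$$\big\|T_C|\psi\rangle-|\psi\rangle|0\rangle\big\|\le2\sqrt{\xi_C}.$$
Only the $O(1)$ blocks within a fixed distance of $j$ affect the expectation of $h_j^V$. Telescoping over their isometries and using $h_j^V|\psi\rangle=0$ gives
$$\langle h_j^V\rangle_{\mathcal R(\psi)}\le\Big(2\sum_{C\text{ near }j}\sqrt{\xi_C}\Big)^2 .$$
Each block is near $O(1)$ sites, and $\mathbb E\sum_C\xi_C\le(g+1)E$. Summing over $j$ and applying Cauchy–Schwarz proves the first part of (10).

For the second part we use the Hölder argument of Janson (2004). The state $\sigma$ is obtained from a product state by $g+1$ layers of averaged channels of bounded range. The commuting projectors $h_j^V$ therefore split into $\Gamma=O(1)$ classes, each with mutually independent outcomes in $\sigma$. Thus
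$$\langle4^N\rangle_\sigma\le\prod_j\big(1+4^\Gamma\langle h_j^V\rangle_\sigma\big)^{1/\Gamma}\le\exp\big(4^\Gamma\langle N\rangle_\sigma\big).$$

**Step 2: a low-weight operator removes the excitations.** Identify bit strings with subsets of $[n]$. Let $\omega(x)=\langle x|V^\dagger\sigma V|x\rangle$, and define
$$a_x=V\Big(\prod_{j\in x}|0\rangle\langle1|_j\Big)V^\dagger,\qquad A_x=p_L(N)\,a_x,\qquad A_x^0=\psi\,a_x .$$
Then $A_x^0\sigma A_x^{0\dagger}=\omega(x)\psi$. The operator $(A_x-A_x^0)^\dagger(A_x-A_x^0)$ is diagonal in the basis $V|x'\rangle$, so Lemma 4 gives
$$\|(A_x-A_x^0)\sqrt\sigma\|_F^2\le\theta^{-2}e^{-2\theta L}\sum_{x'\supseteq x}\omega(x')e^{2\theta|x'|}.$$
Since $2e^{2\theta}\le4$, the sum of these errors over all $x$ is at most $\theta^{-2}e^{-2\theta L}\langle4^N\rangle_\sigma$. By (10), we can choose $L=O(\log(1/\epsilon))$ so that this is at most $\epsilon'^2/4$.

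By Markov's inequality, strings of weight at most some explicit integer $k_0=O(E)$ have $\omega$-mass at least $1/2$. Those among them with $\omega(x)\ge\frac14(n+1)^{-k_0}$ still have mass at least $1/4$. One of these must satisfy
$$\|(A_x-A_x^0)\sqrt\sigma\|_F\le\epsilon'\sqrt{\omega(x)}=\epsilon'\|A_x^0\sqrt\sigma\|_F .$$
View $A_x\sqrt\sigma$ and $A_x^0\sqrt\sigma$ as unnormalized purifications. The sine of the angle between them is at most $\epsilon'$. Hence $A_x\sigma A_x^\dagger$, once normalized, is within trace distance $\epsilon'$ of $\psi$. Its trace is at least $\omega(x)/4$.

The operator $A_x$ has Pauli weight at most $k=\ell(L+k_0)=O(\log(1/\epsilon))$ and norm at most $n^{O(k)}$.

**Step 3: optimizing the operator.** For a coefficient vector $c$ indexed by the Pauli strings of weight at most $k$, put $A(c)=\sum_Pc_PP$ and
$$\mathcal G(c)=\mathrm{tr}\big(A(c)\sigma A(c)^\dagger\big),\qquad\mathcal M(c)=\mathrm{tr}\big(\rho A(c)\sigma A(c)^\dagger\big).$$
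These are Hermitian quadratic forms with $0\le\mathcal M\le\mathcal G$. Step 2 supplies a unit vector $c^*$ and an explicit $\gamma=n^{-O(k)}$ such that
$$\mathcal G(c^*)\ge\gamma,\qquad\mathcal M(c^*)/\mathcal G(c^*)\ge\mathrm{OPT}-2\epsilon'.$$
Set $\lambda=\epsilon'\gamma$. Then $\mathcal M(c^*)/(\mathcal G(c^*)+\lambda)\ge\mathrm{OPT}-3\epsilon'$.

The matrix entries of the two forms are $\mathrm{tr}(P'P\sigma)$ and
$$\mathrm{tr}(\rho P\sigma P')=\mathrm{tr}\big[\mathrm{SWAP}\,(P'\otimes P)(\rho\otimes\sigma)\big].$$
Both can be estimated by Hadamard tests. With $\mathsf T$ copies and failure probability $\delta/2$, we obtain Hermitian estimates $\hat{\mathcal G},\hat{\mathcal M}$ with operator norm error at most $\epsilon'\lambda$, for all $s$ at once. On unit vectors,
$$\Big|\frac{\hat{\mathcal M}}{\hat{\mathcal G}+\lambda}-\frac{\mathcal M}{\mathcal G+\lambda}\Big|\le\frac{2\epsilon'}{1-\epsilon'}<\frac52\epsilon'.$$

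Maximizing the estimated ratio is a generalized eigenvalue problem. Solve it to accuracy $\epsilon'$ for each $s$, and keep the best pair $(s,c)$. For this pair,
$$\frac{\mathcal M(c)}{\mathcal G(c)}\ge\frac{\mathcal M(c)}{\mathcal G(c)+\lambda}\ge\mathrm{OPT}-9\epsilon'\ge\epsilon'.$$
In particular, $\mathcal G(c)\ge\mathcal M(c)\ge\epsilon'\lambda$.

The output circuit prepares the corresponding $\sigma$ and applies $A(c)/\|c\|_1$ as a linear combination of unitaries (Childs and Wiebe 2012). An attempt succeeds with probability
$$\mathcal G(c)/\|c\|_1^2\ge\epsilon'\lambda(4n)^{-k},$$
and success is heralded. Repeat until the first success, allowing $\mathsf T$ attempts so that all of them fail with probability at most $\epsilon'$. The prepared state $\tau$ then satisfies
$$\mathrm{tr}(\rho\tau)\ge\mathrm{OPT}-10\epsilon'=\mathrm{OPT}-\epsilon .$$
∎
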